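# Ignition Before the Edge of Chaos: An Exact Mean Field Theory of the MinimalRNN with Tied Weights and Broad Gate Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated recurrent networks are often initialized with gate biases that span many timescales. We ask how the minimalRNN passes from order to chaos when its biases are spread in this way and its weights are tied across time. We solve the model for Gaussian weights, zero initial state and independent, centered, bounded inputs, taking the width to infinity and then the spread of the biases. One coupling constant $\gamma$ controls the outcome. For $\gamma<\gamma_c=2/(3\sqrt3)$, the variance and autocorrelation of the state have closed forms, and the mean squared singular value of the Jacobian stays below $2+\sqrt3$ at all times. For $\gamma>\gamma_c$, the network stays ordered for a while and then ignites. Its state jumps to the scale of the inputs, and gradients grow by a diverging factor at every step. Under chrono initialization with horizon $T$, this happens at time $T^{\gamma_c/\gamma+o(1)}$. The edge of chaos is never approached: our formula for the Jacobian has a pole when the recurrent variance equals $\log4$, but the ordered phase ends at $\log 3$.

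## 1. Introduction

Whether a recurrent network can be trained on long sequences depends strongly on its initialization. Two prescriptions are in common use. One tunes the weights to the boundary between order and chaos. The other spreads the gate biases so that different units remember for different lengths of time (Tallec & Ollivier, 2018).

Chen, Pennington & Schoenholz (2018) introduced the minimalRNN to analyze the first prescription in a gated cell. Their theory resamples the weights at every step and treats the gate as independent of the state. Their critical initialization gives every unit the same bias. This leaves a natural question: *if the weights are tied and the biases are spread out, is there still an edge of chaos to tune to?*

Both changes appear to make the problem harder, since each gate then depends on the whole history of the network. We find that together they make it solvable. A unit sees faster units as white noise and slower units as a frozen field, and these two contributions satisfy a closed equation.

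Our results concern independent centered inputs and zero initial state, at infinite width and in the limit of broad biases defined in Section 3.2. First, we solve the ordered phase and bound its Jacobian uniformly in time. For lags short of the slowest timescales, the mean squared singular value is exactly
$$\frac{1}{2-e^{\Delta/2}},$$
where $\Delta$ is the part of the recurrent variance renewed during the lag. Second, we prove that the ordered phase ends while this quantity is still finite, and that the network then becomes violently chaotic. We locate both the threshold and the time of this event. The answer to the question is therefore no.

The mechanism is a feedback through the gate. Fluctuations of the state open some gates, open gates admit more input, and the input increases the fluctuations.

## 2. Related Work

The closest work is Chen et al. (2018), which Gilboa et al. (2019) extended to LSTMs and GRUs, again with untied weights. Yang (2019) proved that tied networks have an infinite-width limit for any fixed number of steps. That limit is our starting point. It is a recursion in Gaussian integrals of growing dimension, and our contribution is to solve it over unbounded times.

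Dynamical mean field theory for random networks goes back to Sompolinsky et al. (1988). Krishnamurthy et al. (2022) developed it for gated networks and found a discontinuous transition caused by a steep output gate. Pazó (2024) found a discontinuous transition in an additive network. The transition studied here has a different cause, since it needs only an update gate and is powered by the inputs.

Fioratti et al. (2026) study undriven LSTMs and GRUs with random biases by linearizing at the zero state. Under chrono initialization their critical gain does not depend on the timescales. In the minimalRNN the recurrent weights drop out of that linearization, and the threshold we find does depend on the timescales. We know of no earlier closed-form solution for a driven nonlinear gated network with tied weights.

We borrow two ideas. Treating separated timescales as either frozen or equilibrated comes from spin glass dynamics (Sompolinsky, 1981; Cugliandolo & Kurchan, 1994). Locating a runaway by monotone iteration is standard for nonlinear heat generation (Keller & Cohen, 1967), and we take the word "ignition" from that subject.

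## 3. Theory and Ignition Threshold

We first describe the infinite-width limit and the bias distributions. We then treat the ordered phase and its end. All proofs are in the supplemental material.

### 3.1. The Tied MinimalRNN

The network is
$$\mathbf u^t=\sigma(\mathbf W\mathbf h^{t-1}+\mathbf V\mathbf x^t+\mathbf b),\qquad \mathbf h^t=\mathbf u^t\odot\mathbf h^{t-1}+(1-\mathbf u^t)\odot\mathbf x^t,\qquad \mathbf h^0=0,$$
where $\sigma$ is the logistic function. We draw $W_{ij}\sim\mathcal N(0,\sigma_w^2/N)$, $V_{ij}\sim\mathcal N(0,\sigma_v^2/N)$ and $b_i\sim\nu$ independently, once and for all. The inputs $x_i^t$ are i.i.d., bounded and centered, with variance $R>0$. Put $q_v=\sigma_v^2R$ and $\mathbf J_{s,t}=\partial\mathbf h^t/\partial\mathbf h^s$.

We study the following limits in probability as $N\to\infty$:
$$Q_t=\lim\frac{|\mathbf h^t|^2}{N},\qquad \Delta_{s,t}=\sigma_w^2\lim\frac{\mathbf h^t\cdot(\mathbf h^t-\mathbf h^s)}{N},\qquad \chi_{s,t}=\lim\frac{\operatorname{tr}\mathbf J_{s,t}\mathbf J_{s,t}^\top}{N}.$$
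The *recurrent variance* is $q_t=\sigma_w^2Q_t$. As in Chen et al., chaos means exponential growth of $\chi_{s,t}$.

These limits are described by a single unit (SI Section A):
$$u_t=1-v_t=\sigma(b+g_t+\eta_t),\qquad h_t=u_th_{t-1}+v_tx_t,\qquad \mathbb E g_kg_l=\sigma_w^2\,\mathbb E h_{k-1}h_{l-1}. \tag{1}$$
Here $g$ is a centered Gaussian process, the $\eta_t$ are i.i.d. $\mathcal N(0,q_v)$, and $b,g,\eta,x$ are independent.

### 3.2. Broad Biases

A unit with large bias $b$ writes its input at a rate of order $\lambda=e^{-b}$. We weight units by this rate, setting
$$m=\int e^{-b}\,\nu(db),\qquad \pi(db)=\frac{e^{-b}\nu(db)}{m},\qquad P(t)=\pi(b\le\log t).$$
Thus $P(t)$ is the weight of the units whose timescale is at most $t$.

**Definition.** A sequence of laws $\nu=\nu_n$ with $m<\infty$ is *broad* if, for some $\beta=\beta_n\to\infty$,
$$\nu(|b|\le\beta)\to1,\qquad \pi(b\le0)\to0,\qquad \sup_c\pi([c,c+\log\beta])\to0 .$$

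Two examples are:

- **Chrono initialization.** Here $e^b$ is uniform on $[1,T]$ and $T\to\infty$. Then $\pi$ is uniform on $[0,\log T]$, and we take $\beta=\log T$.
- **Gaussian biases.** Here $b\sim\mathcal N(\mu_b,\sigma_b^2)$, with $\sigma_b\to\infty$ and $\mu_b/\sigma_b^2>1$ fixed. Then $\pi=\mathcal N(\mu_b-\sigma_b^2,\sigma_b^2)$, and we take $\beta=2\mu_b$.

From now on $\nu$ is broad. We fix $R$, $\sigma_v$ and the coupling
$$\gamma=\tfrac12\,\sigma_w^2R\,m\,e^{3q_v/2}>0, \tag{2}$$
so that $\sigma_w\to\infty$. Times may depend on $n$, and all further limits are as $n\to\infty$.

### 3.3. The Ordered Phase

The following picture motivates the result. Rank the units from fastest to slowest by their quantile $z\in(0,1)$ under $\pi$. Suppose the units faster than $z$ supply variance $f$ to the field $g$, and the slower ones supply $S$.

Unit $z$ settles at a variance proportional to $\overline{v^2}/\overline v$, where the bar is a time average. The fast field is averaged before this ratio is formed, which gives a factor $e^{2f}/e^{f/2}$. The frozen field is averaged afterwards, which gives $e^{S/2}$. Units slower than the elapsed time $t$ have stored almost nothing. With $p=P(t)$, the normalized variance profile should therefore satisfy
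$$y(z)=(\mathcal Ty)(z):=\mathbf 1_{z<p}\exp\Big(\frac{3\gamma}2\int_0^zy+\frac\gamma2\int_z^1y\Big),\qquad q=\gamma\int_0^1y. \tag{3}$$
Integrating this equation gives
$$e^{-q/2}-e^{-3q/2}=\gamma p. \tag{4}$$
The left side has maximum $\gamma_c=2/(3\sqrt3)$, attained at $q=\log3$.

**Theorem 1 (ordered phase).** *Let $0\le s<t$ satisfy $P(t)\to p$ and $P(t-s)\to p'$, and suppose $\gamma p<\gamma_c$. Let $q\in[0,\log3)$ be the smallest root of (4). Then*
$$q_t\to q,\qquad \Delta_{s,t}\to\Delta:=-\log\big(1-\gamma p'e^{q/2}\big)\in[0,q],$$
*and*
$$\limsup\chi_{s,t}\le\frac1{2-e^{\Delta/2}}<2+\sqrt3 . \tag{5}$$
*If $p'<1$, then $\chi_{s,t}\to1/(2-e^{\Delta/2})$.*

There is no upper limit on $t$. By passing to subsequences, we see that for $\gamma<\gamma_c$ the bound $2+\sqrt3$ holds for all pairs of times at once. The relation between $\chi$ and $\Delta$ involves neither the bias law nor any other hyperparameter.

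### 3.4. Dynamical Isometry

Gradients are amplified in the ordered phase, but only along a vanishing fraction of directions.

**Corollary.** *In Theorem 1 suppose $0<p'<1$, and let $N\to\infty$ and then $n\to\infty$. The singular value distribution of $\mathbf J=\mathbf J_{s,t}$ converges weakly in probability to a point mass at $1$. However, its second moment has a limit larger than $1$, and $N^{-1}\operatorname{tr}(\mathbf J\mathbf J^\top)^2\to\infty$ in probability.*

Chen et al. measure isometry by the variance of the spectrum of $\mathbf J\mathbf J^\top$. Here that variance diverges, although almost every singular value tends to one.

### 3.5. Ignition

The expression in (5) has a pole at $\Delta=\log4$, where one would expect an edge of chaos. Since $\Delta\le q<\log 3$, the ordered phase never comes near it. The next theorem says what happens instead.

**Theorem 2 (ignition).** *Suppose $P(\bar t)\to p$ and $\gamma p>\gamma_c$. Then, for large $n$ and uniformly over all $t\ge\bar t$ and $s\le t$,*
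$$Q_t\ge\big(\tfrac12-o(1)\big)R,\qquad \chi_{s,t+1}\ge\frac{\sigma_w\sqrt R}{16}\,\chi_{s,t}.$$

Before ignition $Q_t=O(\sigma_w^{-2})$ tends to zero. Afterwards the state is as large as the input, and the gain per step diverges.

This chaotic state also exists below the threshold. Let $\mathbf h^0$ have bounded i.i.d. entries, independent of everything else, with second moment in $[\beta^2/\sigma_w^2,R]$. The lower end of this range tends to zero. Then the conclusions of Theorem 2 hold for all $t\ge2$ and every $\gamma>0$ (SI Section E.1). So for $\gamma<\gamma_c$ the network has two long-time behaviors, selected by its initial state.

## 4. Initialization

**Chrono initialization.** Here $m=\log T/(T-1)$ and $P(T^\alpha)=\min(\alpha,1)$. The threshold is
$$\sigma_w^2\sim\frac4{3\sqrt3}\,\frac{T}{R\log T}\,e^{-3\sigma_v^2R/2}.$$
Above it, the first time at which $Q_t\ge R/4$ is $T^{\gamma_c/\gamma+o(1)}$. At twice the threshold variance, for example, gradients remain bounded for $T^{1/2-o(1)}$ steps and explode after $T^{1/2+o(1)}$. Bounded gradients on short sequences therefore do not certify an initialization for longer ones.

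Theorem 1 also gives a design rule. To obtain a gain $\chi\in(1,2+\sqrt3)$ over the first $T^\alpha$ steps, with $0<\alpha<1$, set $c=2-1/\chi$ and $\gamma=(c^{-1}-c^{-3})/\alpha$. Then solve (2) for $\sigma_w$.

**Gaussian biases.** Here $m=e^{-\mu_b+\sigma_b^2/2}$. For $\gamma>\gamma_c$ the ignition time satisfies
$$\log t=\mu_b-\sigma_b^2+\sigma_b\big(\Phi^{-1}(\gamma_c/\gamma)+o(1)\big),$$
where $\Phi$ is the normal distribution function. This is far earlier than the timescale $e^{\mu_b}$ of a typical unit.

## 5. Discussion

With broad biases, the tied minimalRNN has an exact mean field solution in which a discontinuous transition takes the place of the edge of chaos.

The results are asymptotic, and we report no experiments. We do not treat the borderline case $\gamma p=\gamma_c$, correlated inputs or narrow bias laws. We also give no bound on the width required, which can matter in long recurrences (Seleznova, 2026). Extending the method to GRUs, whose candidate state is also recurrent, is a natural next step.

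# Supplemental Material

## A. The Single-Unit Process

We use Theorem 5.4 of Yang (2019). Consider a finite computation that starts from Gaussian vectors with i.i.d. coordinates. It may apply independent matrices with i.i.d. $\mathcal N(0,\sigma^2/N)$ entries, reused but never transposed. It may also apply coordinatewise functions bounded by $\exp(C|x|^{2-\epsilon}+C)$, which need not be smooth.

The theorem says that the coordinate average of any such function converges almost surely to its expectation under the following law. The matrix–vector products become centered jointly Gaussian variables, independent of the initial vectors. The products $\mathbf{Wa}$ and $\mathbf{Wa}'$ have covariance $\sigma^2\mathbb E[aa']$, and products with different matrices are independent.

Writing inputs and biases as functions of Gaussians gives (1). Now include the vectors $\mathbf J_{s,t}\boldsymbol\zeta$, for an independent standard Gaussian vector $\boldsymbol\zeta$. Their single-unit limit is
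$$\delta h_s=\zeta,\qquad \delta h_t=u_t\,\delta h_{t-1}+\sigma_wu_tv_t(h_{t-1}-x_t)\theta_t. \tag{6}$$
Here $\theta$ is centered Gaussian, with $\mathbb E\theta_k\theta_l=\mathbb E\,\delta h_{k-1}\delta h_{l-1}$ for $k,l>s$, and $\theta_k=0$ for $k\le s$. By induction, $\delta h$ is linear in $(\zeta,\theta)$ and uncorrelated with $h$, so $\theta$ is independent of $g$.

Given the network, $|\mathbf J\boldsymbol\zeta|^2/N$ has mean $\operatorname{tr}(\mathbf{JJ}^\top)/N$ and variance at most $2\|\mathbf J\|_{\rm op}^4/N$. The operator norm is bounded in probability as $N\to\infty$. Hence $\chi_{s,t}=\mathbb E\,\delta h_t^2$.

Define
$$U_{r,t}=\prod_{r<k\le t}u_k,\qquad \phi_{r,t}=v_rU_{r,t},\qquad X_{r,t}=-u_r\theta_r+\sum_{r<k\le t}v_k\theta_k,\qquad \psi_{r,t}=\phi_{r,t}X_{r,t},$$
with both kernels zero unless $1\le r\le t$. We call $t-r$ the *age* of input $r$. Solving the recursions gives
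$$h_t=\sum_rx_r\phi_{r,t},\qquad \delta h_t=\zeta U_{s,t}+\sigma_w\sum_rx_r\psi_{r,t}.$$

Let $b(z)$ be the quantile function of $\pi$, let $\lambda(z)=e^{-b(z)}$, and let $\mathbb E_z$ denote expectation at bias $b(z)$. Set
$$y_t(z)=\frac{2e^{-3q_v/2}}{\lambda(z)}\sum_r\mathbb E_z\phi_{r,t}^2,\qquad w_t(z)=\frac{2e^{-3q_v/2}}{\lambda(z)}\sum_r\mathbb E_z\psi_{r,t}^2,\qquad D_t=\mathbb EU_{s,t}^2 .$$
The $x_r$ are centered and independent of the kernels. So we have the exact identities
$$q_t=\gamma\int_0^1y_t,\qquad \chi_{s,t}=D_t+\gamma\int_0^1w_t .$$

Broadness has the following consequences. For fixed $0<z<z'<1$, fixed $i$ and large $n$,
$$\lambda(z)\le\beta^{-i},\qquad \lambda(z')\le\beta^{-i}\lambda(z),\qquad m\le\beta^{-i}\lambda(z),\qquad b(z)\le\beta. \tag{7}$$
If $P(t)\to p$, then eventually $\lambda(z)t\ge\beta^i$ for $z<p$, and $\lambda(z)t\le\beta^{-i}$ for $z>p$. These facts hold because intervals of length $i\log\beta$ have vanishing $\pi$-mass. For the last two bounds in (7), use also $1/m=\int_0^1dz/\lambda(z)$ and $\pi(b>\beta)\le\nu(b>\beta)/\nu(b\le\beta)$.

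## B. The Limiting Equations

Let $y\ge0$ be an integrable fixed point of $\mathcal T$, and put $f(z)=\gamma\int_0^zy$ and $q=f(1)$. On $(0,p)$ we have $f'=\gamma e^{q/2}e^f$, so
$$e^{-f(z)}=1-\gamma ze^{q/2}.$$
At $z=p$ this is (4). Conversely, each root of (4) gives a fixed point.

The map $\mathcal T$ is monotone, so the bounded functions $y^{(i)}=\mathcal T^i0$ increase with $i$. If their integrals stay bounded, they converge to the least fixed point. There are thus two cases:

- If $\gamma p<\gamma_c$, they converge in $L^1$ to the fixed point $y^*$ given by the smallest root.
- If $\gamma p>\gamma_c$, then $\int y^{(i)}\to\infty$.

In the first case, let $f$ correspond to $y^*$, so that $f(p')=\Delta$. Define
$$(\mathcal Lw)(z)=\mathbf 1_{z<p'}\,y^*(z)\Big[\gamma\int_0^zw+\frac12\Big(1+\gamma\int_z^1w\Big)\Big].$$
For a fixed point $w$, put $\tilde f(z)=\gamma\int_0^zw$ and $\chi=1+\tilde f(1)$. Then $\tilde f'=\frac12(\chi+\tilde f)f'$ on $(0,p')$, so $\tilde f=\chi(e^{f/2}-1)$. Evaluating at $p'$ gives
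$$\chi=\frac1{2-e^{\Delta/2}}.$$
Since $\Delta<\log4$, these formulas define the unique fixed point $w^*$, and it is nonnegative. The iterates $\mathcal L^i0$ increase to it.

## C. Separation of Timescales

Write $a_k=e^{-g_k-\eta_k}$, so that $u_k=1/(1+\lambda a_k)$. We write $\|\cdot\|_*$ for any fixed moment norm, taken at fixed bias. Constants may depend on the norm and on the bound $M$ below.

### C.1. A Priori Bounds

**Lemma 1.** *Suppose $q_r\le M$ for $r<t$, and let $\kappa=\phi$. Put $\hat\lambda=\min(\lambda,1)$. For every bias, every $d\ge0$ and every $t'\le t$,*
$$\frac1\lambda\sum_{r\le t-d}\|\kappa_{r,t}\|_2^2\le\frac C{(1+\hat\lambda d)^3},\qquad \frac1\lambda\sum_{r>t-d}\|\kappa_{r,t}\|_2^2\le C\lambda d,$$
$$\frac1\lambda\sum_r\|\kappa_{r,t}-\kappa_{r,t'}\|_2^2\le C\lambda(t-t').$$
*The same bounds hold for $\kappa=\psi$ if also $\chi_{s,r}\le M$ for $s\le r<t$.*

*Proof.* All positive and negative moments of $a_k$ are bounded. We have $v_k\le\hat\lambda(1+a_k)$ and $u_k\le(1+a_k)^{-\hat\lambda}$. Also, for $L\ge0$,
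$$(1+a)^{-L}\le C(1+L)^{-3}(1+1/a)^3 .$$
Hölder's inequality therefore gives
$$\|U_{r,t}\|_*\le\max_k\|u_k^{\,t-r}\|_*\le C(1+\hat\lambda(t-r))^{-3}.$$
Moreover $\|X_{r,t}\|_*\le C(1+\hat\lambda(t-r))$. For $r<t$, the one-step increments of $\phi$ and $\psi$ are $-v_t\phi_{r,t-1}$ and $v_t\phi_{r,t-1}(u_t\theta_t-X_{r,t-1})$. Hence both kernels satisfy
$$\|\kappa_{r,t}\|_2\le\frac{C\hat\lambda}{(1+\hat\lambda(t-r))^2},\qquad \|\kappa_{r,t}-\kappa_{r,t-1}\|_2\le\frac{C\hat\lambda^2}{(1+\hat\lambda(t-r))^2}\quad(r<t).$$
Summing the first estimate gives the first two claims. The two estimates together give the third claim when $\hat\lambda(t-t')\le1$. Otherwise it follows from the first claim with $d=0$. ∎

In particular $y_t(z)\le C\min(1,\lambda t)$ and $w_t(z)\le C\min(1,\lambda(t-s))$.

### C.2. Averaging over a Window

Fix $z\in(0,1)$ and $B\ge2$. Put $\lambda=\lambda(z)$, $\ell=\lfloor B/\lambda\rfloor$ and $d=\lceil1/(\beta\lambda)\rceil$. For $t\ge\ell$, let $t_0=t-\ell$ and $\mathcal W=\{t_0+1,\dots,t\}$.

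By (1) we can write $g_k=\sum_{r<k}g^{(r)}_k$, where the $g^{(r)}$ are independent Gaussian processes with covariance $\sigma_w^2R\,\mathbb E\phi_{r,k-1}\phi_{r,l-1}$. For $k\in\mathcal W$, split
$$g_k=G+\xi_k+\epsilon_k,\qquad G=\sum_{r\le t_0-d}g^{(r)}_{t_0+1},\qquad \xi_k=\sum_{k-d\le r<k}g_k^{(r)} .$$
Then $G$ is independent of $\xi$, and $\xi_k,\xi_l$ are independent when $|k-l|\ge d$. The remainder satisfies
$$\frac{\operatorname{Var}\epsilon_k}{\sigma_w^2R}=\sum_{t_0-d<r<k-d}\mathbb E\phi_{r,k-1}^2+\sum_{r\le t_0-d}\mathbb E(\phi_{r,k-1}-\phi_{r,t_0})^2. \tag{8}$$

Put $S=\operatorname{Var}G$, $f_k=\operatorname{Var}\xi_k$, $Z=e^{-G}$ and $\alpha_k=e^{(f_k+q_v)/2}$. For a deterministic set $I\subseteq\mathcal W$, define
$$A_r=\lambda Z\sum_{k\in I,\,k>r}\alpha_k,\qquad \omega_r=2\lambda Z\alpha_re^{-2A_r},\qquad \phi_r^I=v_r\prod_{k\in I,\,k>r}u_k .$$

**Lemma 2.** *Suppose $S\le M$, $\max_If_k\le M$ and $\max_I\operatorname{Var}\epsilon_k\le\delta_n\to0$. At bias $b(z)$ the following hold.*

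*(i) Both $\sum_{k\in I,k>r}v_k$ and $-\sum_{k\in I,k>r}\log u_k$ equal $A_r+o(1)$ in every moment norm, uniformly in $r$.*

*(ii) Let $F_r=c_r+c(1-A_r)^2$, with deterministic $c_r,c\in[0,M]$. Then, in $L^1$,*
$$\frac2\lambda\sum_{r\in I}(\phi^I_r)^2F_r-Z\sum_{r\in I}\alpha_r^3\,\omega_rF_r\to0 .$$

*The rates depend only on $B,M,q_v,\lambda,\lambda d$ and $\delta_n$. So the conclusions persist if $M=M_n\to\infty$ slowly enough.*

*Proof.* Let $\rho_k=e^{-\xi_k-\eta_k}$, so that $\mathbb E\rho_k=\alpha_k$ and $\mathbb E\rho_k^2=\alpha_k^4$. Both $v_k$ and $-\log u_k$ lie within $\lambda^2a_k^2$ of $\lambda a_k$. Hence both equal $\lambda Z\rho_k+o(\lambda)$ in every moment norm.

For $i=1,2$ and bounded deterministic weights $c'_k$, the sum $\lambda\sum_I c'_k(\rho_k^i-\mathbb E\rho_k^i)$ has variance $O(\lambda d)=o(1)$. Its higher moments are bounded, so it tends to zero in every moment norm. Taking $i=1$ proves (i).

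It follows that $(\phi_r^I)^2=\lambda^2Z^2\rho_r^2e^{-2A_r}+o(\lambda^2)$. The weights $e^{-2A_r}F_r$ are bounded functions of $G$. Condition on $G$ and take $i=2$ to replace $\rho_r^2$ by $\alpha_r^4$. This proves (ii). ∎

For $r\in I$ we have $\omega_r=2(A_{r-1}-A_r)e^{-2A_r}$. The sums in (ii) are therefore Riemann sums for the density $2e^{-2A}$, and in particular
$$\sum_{r\in I}\omega_r\ge1-e^{-2A_{t_0}},\qquad A_{t_0}\ge\lambda|I|Z. \tag{9}$$

### C.3. Closure

Let $f^\pm$ and $S^\pm$ be the maximum and minimum of $\gamma\int_0^zy_r$ and $\gamma\int_z^1y_r$ over $t-\beta/\lambda\le r<t$. Define $\tilde f^\pm$ and $\tilde S^\pm$ in the same way from $\gamma\int_0^zw_r$ and $D_r+\gamma\int_z^1w_r$. Put $\Gamma^\pm=\exp(3f^\pm/2+S^\pm/2)$.

**Lemma 3.** *If $q_r\le M$ for $r<t$ and $\lambda t\ge2\beta$, then*
$$\Gamma^--o(1)\le y_t(z)\le\Gamma^++o(1).$$
*If also $\chi_{s,r}\le M$ for $s\le r<t$ and $\lambda(t-s)\ge2\beta$, then*
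$$\Gamma^-\big(\tilde f^-+\tfrac12\tilde S^-\big)-o(1)\le w_t(z)\le\Gamma^+\big(\tilde f^++\tfrac12\tilde S^+\big)+o(1).$$

*Proof.* Consider the contribution to the field from units at a fixed quantile $z'$, and apply Lemma 1 and (7).

- If $z'<z$, then $\lambda(z')d\to\infty$. Ages at least $d$ are negligible, so these units contribute only to $\xi$.
- If $z'>z$, then $\lambda(z')(\ell+d)\to0$. Ages below $\ell+d$ and changes across the window are negligible, so these units contribute only to $G$.

Dominated convergence in $z'$ gives, uniformly in $k\in\mathcal W$,
$$\operatorname{Var}\epsilon_k\to0,\qquad f_k=\gamma\int_0^zy_{k-1}+o(1),\qquad S=\gamma\int_z^1y_{t_0}+o(1).$$

Inputs before the window contribute $O(B^{-3})$ to $y_t(z)$. Lemma 2 with $I=\mathcal W$ therefore gives
$$y_t(z)=\mathbb E\Big[Z\sum_re^{3f_r/2}\omega_r\Big]+O(B^{-3})+o(1).$$
The Riemann sums have mesh $O(\lambda Z)$. By (9), extending their range to infinity costs $O(1/B)$ after multiplication by $Z$. Since $\mathbb EZ=e^{S/2}$, letting $B\to\infty$ proves the first claim.

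For the second claim, split $\theta_k=\Theta+\xi'_k+\epsilon'_k$ in the same way. The extra independent summand, which comes from $\zeta U_{s,k-1}$, is evaluated at $k=t_0+1$ and included in $\Theta$. Its change across the window has variance at most $\sum_{\mathcal W}\mathbb Ev_k\le Cm\ell\to0$. As before,
$$\operatorname{Var}\epsilon'_k\to0,\qquad \operatorname{Var}\xi'_k=\gamma\int_0^zw_{k-1}+o(1),\qquad \operatorname{Var}\Theta=D_{t_0}+\gamma\int_z^1w_{t_0}+o(1).$$

Given the gates, any partial sum of $v_k\xi_k'$ has variance at most $M\sum_{|k-l|<d}v_kv_l$, which is $O(\lambda d)$ in every moment norm. So Lemma 2(i) gives
$$X_{r,t}=\Theta(A_r-1)-\xi'_r+o(1).$$
Integrate over $\theta$, and apply Lemma 2(ii) with $c_r=\operatorname{Var}\xi'_r$ and $c=\operatorname{Var}\Theta$. The claim follows as above, using $\int_0^\infty2e^{-2A}(1-A)^2\,dA=\frac12$. ∎

## D. The Ordered Phase

### D.1. Proof of Theorem 1

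**Upper bound on the state.** Choose $\vartheta>0$ with $(1+\vartheta)\gamma p<\gamma_c$. Let $\bar y$ be $1+\vartheta$ times the least fixed point at coupling $(1+\vartheta)\gamma$. Then $\bar y=(1+\vartheta)\mathcal T\bar y$ and $\gamma\int\bar y<\log3$. Take $\delta>0$ with $e^{2\gamma\delta}\le1+\vartheta$ and $\gamma\delta\le\frac12$.

We claim that, for large $n$, $\int(y_r-\bar y)_+\le\delta$ for all $r\le t$. Otherwise let $t'$ be the first failure, and pass to a subsequence with $P(t')\to p''\le p$. Before $t'$ we have $q_r\le2$.

- For $z>p''$, Lemma 1 gives $y_{t'}(z)\to0$.
- For $z<p''$, Lemma 3 gives $\limsup y_{t'}(z)\le e^{2\gamma\delta}\mathcal T\bar y(z)\le\bar y(z)$.

Since $y_{t'}\le C$, we get $\int(y_{t'}-\bar y)_+\to0$, a contradiction. Letting $\vartheta,\delta\to0$ yields
$$\max_{r\le t}\int(y_r-y^*)_+\to0. \tag{10}$$

**Lower bound on the state.** We show by induction on $i$ that $\int(y^{(i)}-y_{t'})_+\to0$ for every sequence $t'\le t$ with $P(t')\to p$. The case $i=0$ is trivial.

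For $z<p$, all times $r$ that enter Lemma 3 lie in $[t'/2,t']$, so they satisfy $P(r)\to p$. The inductive hypothesis holds along every such sequence, and hence uniformly over these times. Thus $\liminf y_{t'}(z)\ge\mathcal Ty^{(i)}(z)$, and dominated convergence completes the step.

With (10), this gives $y_{t'}\to y^*$ in $L^1$. In particular $q_t\to q$.

**Autocorrelation.** For $z<p'$, Lemma 1 and Cauchy–Schwarz give $\mathbb E_zh_th_s=o(\lambda)$, because only ages at least $t-s$ contribute. For $z>p'$ they give $\mathbb E_zh_t(h_t-h_s)=o(\lambda)$. Both quantities are $O(\lambda)$ uniformly in $z$. Hence $\Delta_{s,t}\to\gamma\int_0^{p'}y^*=\Delta$.

**Upper bound on the Jacobian.** Put $\bar w=(1+\vartheta)w^*$ and $\delta=\vartheta/(3\gamma)$. On $(0,p')$,
$$\mathcal L\bar w+\tfrac32\gamma\delta\, y^*=\bar w .$$
Suppose $t'\in(s,t]$ is the first time with $\int(w_{t'}-\bar w)_+>\delta$, and pass to a subsequence with $P(t'-s)\to p''\le p'$. Before $t'$, the quantities $\chi_{s,r}$ are bounded.

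For $z>p''$, Lemma 1 gives $w_{t'}(z)\to0$. For $z<p''$, Lemma 3 together with (10) and $D_r\le1$ gives $\limsup w_{t'}(z)\le\bar w(z)$. This is a contradiction as before. Letting $\vartheta\to0$ gives $\max_{s\le r\le t}\int(w_r-w^*)_+\to0$, which proves (5).

**Lower bound on the Jacobian.** Suppose $p'<1$. For $s\le r\le t$ we have $1-D_r\le Cm(t-s)$. This tends to zero by (7), applied at a quantile in $(p',1)$.

Repeat the induction used for the state, now over sequences $t'\in(s,t]$ with $P(t')\to p$ and $P(t'-s)\to p'$. For $z<p'$, the times $r$ in Lemma 3 satisfy $r-s\ge(t'-s)/2$, so they form sequences of the same kind. Moreover $\Gamma^-\to y^*(z)$. We obtain $\int(\mathcal L^i0-w_{t'})_+\to0$ for every $i$. Hence $w_t\to w^*$ in $L^1$, and $\chi_{s,t}\to1/(2-e^{\Delta/2})$. ∎

### D.2. Proof of the Corollary

Fix $z\in(p',1)$. The rows with bias at most $b(z)$ form a limiting fraction at most $m/\lambda(z)\to0$. By the argument of Section A, the remaining rows of $\mathbf J-\mathbf I$ have limiting normalized squared Frobenius norm at most
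$$\mathbb E(1-U_{s,t})^2+\gamma\int_z^1w_t\to0 .$$
So $\mathbf J-\mathbf I$ is a matrix of vanishing relative rank plus one of vanishing normalized Frobenius norm. For each $\epsilon>0$, the fraction $F$ of singular values outside $[1-\epsilon,1+\epsilon]$ therefore tends to zero.

Since $p'>0$, we have $\lim\chi_{s,t}>(1+\epsilon)^2$ for small $\epsilon$. The exceptional singular values thus carry a part of the second moment that is bounded below. By Cauchy–Schwarz, the fourth moment is at least a positive constant times $1/F$. ∎

## E. Ignition

### E.1. The Chaotic State Sustains Itself

Suppose $q_r\ge\beta^2$. With probability at least $\nu(|b|\le\beta)\Phi(-1)$, the next pre-activation is nonpositive, and then $v_{r+1}\ge\frac12$. So for large $n$,
$$q_{r+1}\ge\sigma_w^2R\,\mathbb Ev_{r+1}^2\ge\sigma_w^2R/30 .$$
By (2) and (7), the right side is much larger than $\beta^2$. The bound therefore holds at all later times.

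Always $Q_t\le R$. So from step $r+2$ on, the pre-activation is $b$ plus a centered Gaussian of variance $\tau^2\in[\sigma_w^2R/30,\ \sigma_w^2R+q_v]$. With probability tending to one, $|b|\le\beta=o(\tau)$. Since $\int_{\mathbb R}\sigma^2(1-\sigma)^2=\frac16$, we get
$$\mathbb Ev^2\to\tfrac12,\qquad \mathbb Eu^2v^2\ge\frac{1-o(1)}{6\sqrt{2\pi}\,\tau}.$$

In (6), the term containing the new input is orthogonal to the other terms. Hence
$$\chi_{s,t+1}\ge\sigma_w^2R\,\mathbb E[u_{t+1}^2v_{t+1}^2]\,\chi_{s,t}.$$
As $6\sqrt{2\pi}<16$, both conclusions of Theorem 2 hold for $t\ge r+2$. The same argument with $r=0$ covers the nonzero initial states of Section 3.5.

Replacing $\bar t$ by $\bar t-2$ does not change $p$. It therefore remains to show that $q_r\ge\beta^2$ for some $r\le\bar t$.

**Suppose instead that, along a subsequence, $q_r<\beta^2$ for all $r\le\bar t$.** Lemma 3 is unavailable, because $q_r$ could have brief large excursions. We will show that these cannot prevent the growth predicted by (3). Write $\langle F\rangle=\bar t^{-1}\sum_{t=1}^{\bar t}F_t$. Shifting the time index by one changes $\langle q\rangle$ by at most $\beta^2/\bar t\to0$.

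### E.2. Time Averages Are Bounded

Fix $z<p$, and let $Y_t=\sum_r\phi_{r,t}^2+\lambda U_{0,t}^2$. Then $Y_0=\lambda$, $Y_t=u_t^2Y_{t-1}+v_t^2$ and $Y_t\le1$. Cauchy–Schwarz gives
$$Y_t\,(1/Y_{t-1}+4)\ge(u_t+2v_t)^2=(1+v_t)^2 .$$
It follows that, for every realization of the gates,
$$\log Y_t-\log Y_{t-1}\ge v_t-4Y_{t-1}.$$
Sum over $t$ and use $\log(Y_{\bar t}/Y_0)\le b(z)\le\beta\le\lambda\bar t$. Uniformly for $z$ in compact subsets of $(0,p)$, we obtain
$$\langle\mathbb E_zv\rangle/\lambda\le C\langle y(z)\rangle+5. \tag{11}$$

On the other hand, $a_t\ge e^{\sqrt{q_{t-1}}}$ with probability at least $\Phi(-1)$. Since $\lambda\le\beta^{-3}$ and $q_{t-1}<\beta^2$,
$$\mathbb E_zv_t/\lambda\ge c\min\big(e^{\sqrt{q_{t-1}}},\beta^3\big)\ge c'q_{t-1}^{3/2}.$$
Integrating (11) over $z\in[p/3,2p/3]$ and using Jensen's inequality gives $\langle q\rangle^{3/2}\le C\langle q\rangle+C$. So $\langle q\rangle$ is bounded.

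The ratio $v/\lambda$ increases with $z$. Integrating (11) over $[z,(z+p)/2]$ therefore gives the second of the bounds
$$\langle q\rangle\le C,\qquad \langle\mathbb E_zv\rangle\le C_z\lambda(z)\quad\text{for each }z<p. \tag{12}$$

### E.3. The Remainder Is Small at Most Times

Let $\mu_t(z)$ be the part of $q_t$ due to ages in $[1/(\beta\lambda(z)),\,\beta/\lambda(z)]$. By broadness, a given age lies in this range only for a set of $z$ of uniformly vanishing measure. So (12) gives $\int\langle\mu(z)\rangle\,dz\to0$. Pass to a subsequence along which $\langle\mu(z)\rangle\to0$ for almost every $z$.

Fix such a $z<p$, and use the notation of Section C.2. Let $O_t(i)$ be the part of $q_t$ due to ages at least $i$. The kernel $\phi_{r,t}$ is nonnegative and decreases in $t\ge r$. So (8) implies
$$\operatorname{Var}\epsilon_k\le\mu_{k-1}(z)+O_{t-\ell}(d)-O_t(\ell+d).$$
Since $O_t(\ell+d)=0$ for $t<\ell$, the sum of the last two terms over $\ell\le t\le\bar t$ is at most
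$$\sum_{t\le\bar t}\big(O_t(d)-O_t(\ell+d)\big)\le\sum_{t\le\bar t}\mu_t(z).$$
Hence $\operatorname{Var}\epsilon_k$, averaged over $k\in\mathcal W$ and then over $t$, tends to zero.

### E.4. Iteration

Let $y_t^\circ(z)$ be the part of $y_t(z)$ due to ages below $\beta/\lambda(z)$. We prove by induction on $i$ that
$$\big\langle(y^{(i)}(z)-y^\circ(z))_+\big\rangle\to0\quad\text{for almost every }z<p. \tag{13}$$
This implies $\liminf\langle q\rangle\ge\gamma\int y^{(i)}$ for every $i$. By Section B the right side diverges, which contradicts (12) and proves Theorem 2.

The case $i=0$ is trivial. Assume (13) for $i$, and fix $z$ as in Section E.3. Put
$$\underline f=\gamma\int_0^zy^{(i)},\qquad \underline q=\gamma\int_0^1y^{(i)},\qquad\text{so that}\qquad y^{(i+1)}(z)=e^{\underline f+\underline q/2}.$$
For $z'<z$ we eventually have $\beta/\lambda(z')\le d$. So the inductive hypothesis and dominated convergence show that $(\underline f-f_k)_+$ and $(\underline q-q_{k-1})_+$ have vanishing time averages.

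**Typical windows.** Fix $B$ and a large $K$. By Markov's inequality, (12) and Section E.3, there is $\delta_n\to0$ with the following property. Outside a set of times $t\le\bar t$ of density at most $C_z/K+o(1)$, we have $t\ge\ell$ and:

- the averages of $q_{k-1}$ and $\mathbb E_zv_k/\lambda$ over $\mathcal W$ are at most $K$;
- the average over $\mathcal W$ of $E_k:=\operatorname{Var}\epsilon_k+(\underline f-f_k)_++(\underline q-q_{k-1})_+$ is at most $\delta_n^2$.

Take any sequence of such times. Choose $M_n\to\infty$ slowly enough for Lemma 2, and set
$$I=\{k\in\mathcal W:E_k\le\delta_n,\ q_{k-1}\le M_n\},\qquad H=\mathcal W\setminus I .$$
Then $\lambda|H|\le B(\delta_n+K/M_n)\to0$.

For $k\in I$, we have $|\sqrt{S+f_k}-\sqrt{q_{k-1}}|\le\sqrt{\delta_n}$. Some $k\in I$ has $q_{k-1}\le2K$, so $S\le2K+1$ for large $n$. Also, uniformly on $I$,
$$\tfrac12S+\tfrac32f_k=\tfrac12(S+f_k)+f_k\ge\log y^{(i+1)}(z)-o(1).$$
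Lemma 2 and (9) now give
$$\frac{2e^{-3q_v/2}}\lambda\sum_{r\in I}(\phi_r^I)^2\ge\Xi-o_P(1),\qquad \Xi:=y^{(i+1)}(z)\,Ze^{-S/2}(1-e^{-BZ}). \tag{14}$$
Here $o_P(1)$ tends to zero in probability. The variable $\Xi$ is bounded in $L^2$. Since $Ze^{-BZ}\le1/B$, its mean is at least $y^{(i+1)}(z)(1-1/B)$.

**Restoring the exceptional steps.** Let $U^I=\prod_{k\in I}u_k$ and $\Lambda=1-\prod_{k\in H}u_k$. We have $\phi_{r,t}\ge(1-\Lambda)\phi_r^I$ for $r\in I$. A telescoping sum gives $\sum_{r\in H}\phi_{r,t}\ge U^I\Lambda$. Therefore, by Cauchy–Schwarz,
$$\sum_{r\in\mathcal W}\phi_{r,t}^2\ge\max\Big\{(1-\Lambda)^2\sum_{r\in I}(\phi_r^I)^2,\ \frac{(U^I\Lambda)^2}{|H|}\Big\}, \tag{15}$$
where the second entry is omitted if $H$ is empty. By Lemma 2(i) and $\sum_{\mathcal W}\mathbb E_zv_k\le BK$, the variable $-\log U^I$ is bounded in probability.

Let $\hat y=2e^{-3q_v/2}\lambda^{-1}\sum_{\mathcal W}\phi_{r,t}^2$, and fix $\epsilon>0$.

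- On $\{\Lambda\le\epsilon\}$, (14) and (15) give $\hat y\ge(1-\epsilon)^2\Xi-o_P(1)$.
- On $\{\Lambda>\epsilon\}$, (15) bounds $\hat y$ below by a quantity that diverges in probability, because $\lambda|H|\to0$.

Thus $(\Xi-\hat y)_+\to0$ in probability, and also in $L^1$ because $\Xi$ is bounded in $L^2$. Since $y_t^\circ(z)\ge\mathbb E_z\hat y$, every sequence of typical times satisfies
$$\liminf y_t^\circ(z)\ge y^{(i+1)}(z)(1-1/B).$$
Averaging over all times gives
$$\limsup\big\langle(y^{(i+1)}(z)-y^\circ(z))_+\big\rangle\le y^{(i+1)}(z)\Big(\frac1B+\frac{C_z}K\Big).$$
Letting $B,K\to\infty$ proves (13) for $i+1$. This completes the proof of Theorem 2. ∎
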